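# Assembling AI Models from Several Edge Servers: Tight Bounds for Parameter-sharing Caching after One Round of Fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-sharing model caching divides AI models into blocks, yet it counts a cache hit only when one edge server holds every block of the requested model. We ask what changes when a user may assemble a model from all the servers that are fast enough to deliver it. Let $r$ be the largest ratio of a model's size to the size of its specific part, let $\Delta$ be the largest number of servers eligible for a request, and assume that every server can hold any two models. We show that the worst-case gain of assembly in cache hit ratio is $\Theta(r)$, already for $\Delta=2$. For libraries obtained by one round of fine-tuning that does not shrink the models, we give a randomized polynomial-time algorithm with approximation factor $O(\min\{r,\log 2\Delta\})$, and we prove a matching NP-hardness bound. The restriction to one round is necessary: after two rounds, every constant factor is NP-hard even for $\Delta=2$. Finally, for one-round libraries, equal capacities and disk-shaped coverage in the plane, the worst-case gain is $\Theta(\min\{r,\Delta\})$.

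## I. Introduction

On-device AI services depend on fast model downloading, and edge servers can store only a small part of a model library. The TrimCaching framework of Qu et al. [1], [2] eases this limit by storing each shared parameter block once per server. The savings can be large, since a model fine-tuned with LoRA [3] may inherit more than 99% of its parameters.

TrimCaching nevertheless delivers each model from a single server. To offer one small adapter, a server must store the entire backbone, even if every interested user can obtain that backbone from a neighboring server. The latency model of [1] does not require this. If each of several servers could deliver a model in time, then its blocks can also be collected from them in time.

We therefore replace the condition "some eligible server has every block" by "every block is on some eligible server". We call the first *whole-model caching* and the second *model assembly*. How much can assembly gain, and how much of the gain can an efficient algorithm capture? Our contributions, all for servers that can hold any two models, are as follows.

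1. For libraries obtained by one round of non-shrinking fine-tuning, we develop a randomized $O(\min\{r,\log 2\Delta\})$-approximation algorithm for assembly. The numbers of pre-trained models and shared blocks are unrestricted, and each model may freeze any subset of layers.
2. We prove that improving this factor by more than an absolute constant is NP-hard, even when every model is one backbone plus one adapter.
3. We show that after two rounds of bottom-layer freezing, no constant factor is achievable for $\Delta=2$ unless P = NP. Whole-model caching admits a constant factor on the same libraries.
4. We show that the worst-case gain of assembly is $\Theta(r)$. For one-round libraries with disk coverage and equal capacities, it is $\Theta(\min\{r,\Delta\})$.

In particular, on some networks with $\Delta=2$, our algorithm exceeds the exact optimum of the problem in [1] by a factor $\Omega(r)$.

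Section II reviews related work, and Section III describes the framework. Section IV formulates the problem and proves the logarithmic lower bound. Sections V and VI treat one-round and general libraries. Section VII compares assembly with whole-model caching, and Section VIII concludes.

## II. Related Work

Placing independent files on servers with overlapping coverage admits constant-factor approximations [4]. More generally, an approximation scheme for the single-server problem yields a $(1-1/\mathrm e-\epsilon)$-approximation whenever each request is served by one server [5]. Storage with shared content was studied for virtual machines in [6] and for AI models in [1], [2], which give a $(1-\epsilon)/2$ guarantee for a fixed number of shared blocks. The analyses in [1], [2], [5] rely on servers being substitutes. Under assembly they are also complements, and the benchmark is larger.

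The closest work is [7], which caches individual parameter blocks at cooperating edge nodes and delivers them by coordinated broadcasting. Broadcasting of reusable blocks also appears in [8]. The idea of block-level delivery is therefore not ours. To our knowledge, neither its gain nor the approximability of its placement problem has been determined before.

Our proofs borrow several ideas. The algorithm uses common random thresholds, as in Kleinberg and Tardos [9], and the alteration rule of Bansal et al. [10]. The bound in terms of $r$ is in the spirit of curvature bounds [11]. The reductions combine set gadgets on Label Cover [12], the geometric scales used for unique coverage [13], and symmetric copies of a cover as used for the domatic number [14]. The disk bound uses Clarkson–Shor sampling [15].

## III. Model Assembly Framework

### A. Network Scenario

As in [1], there are edge servers $\mathcal M$, users $\mathcal K$ and models $\mathcal I$. Server $m$ has capacity $Q_m$, and model $i$ has size $D_i$. Request $(k,i)$ has probability $p_{k,i}$, normalized so that $\sum_{k,i}p_{k,i}=1$, and deadline $\bar T_{k,i}$. Throughout the paper we assume
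$$Q_m\ge 2\max_i D_i\qquad\text{for all }m. \tag{1}$$

Both the direct and the relayed latency in [1] have the form $D_i\tau_{m,k}+t_{k,i}$, where $\tau_{m,k}$ is the delivery time per bit and $t_{k,i}$ is the inference time. The *eligible servers* of a request are
$$N_{k,i}=\{m: D_i\tau_{m,k}+t_{k,i}\le \bar T_{k,i}\},\qquad \Delta=\max_{k,i}|N_{k,i}|.$$
Power and bandwidth are assigned per link in [1], so any eligible sets can occur. To realize them, give each request its own user, covered by all servers, with fast links to exactly the desired ones. Our constructions therefore specify eligible sets directly.

### B. Parameter-sharing Model Library

Model $i$ is a set $\mathcal J_i$ of blocks, and block $j$ has size $D'_j$. Each model has a *specific part* $\mathcal S_i\subseteq\mathcal J_i$ of size $s_i>0$, whose blocks belong to no other model. We put $r=\max_i D_i/s_i$.

A library is a *one-round library* if there are pairwise disjoint block sets $\mathcal B_f$ of sizes $B_f>0$, called *bases*, that are disjoint from all specific parts, and if every model $i$ has a base $f(i)$ with
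$$\mathcal J_i\setminus\mathcal S_i\subseteq\mathcal B_{f(i)},\qquad D_i\ge B_{f(i)}.$$
Thus each model freezes some blocks of one pre-trained model, retrains the others without shrinking the model, and may add adapters. Both LoRA and one round of layer freezing have this form.

### C. Design Objective

Suppose that each block $j\in\mathcal J_i$ is stored on a server $m(j)\in N_{k,i}$. Downloading the blocks one after another takes time
$$\sum_{j\in\mathcal J_i}D'_j\tau_{m(j),k}\le D_i\max_{m\in N_{k,i}}\tau_{m,k}\le\bar T_{k,i}-t_{k,i}.$$
The deadline is met, and we count exactly these requests as hits. The objective is their total probability.

## IV. Cache Hit Ratio Maximization with Assembly

### A. Problem Formulation

Let $y_{m,j}=1$ if server $m$ stores block $j$. The assembly problem is
$$\mathcal P:\quad\max_{\mathbf Y}\ U_A(\mathbf Y)=\sum_{k,i}p_{k,i}\prod_{j\in\mathcal J_i}\Big[1-\prod_{m\in N_{k,i}}(1-y_{m,j})\Big]$$
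subject to $\sum_jD'_jy_{m,j}\le Q_m$ and $y_{m,j}\in\{0,1\}$. Problem $\mathcal P1.2$ of [1] has the same constraints and the objective
$$U(\mathbf Y)=\sum_{k,i}p_{k,i}\Big[1-\prod_{m\in N_{k,i}}\Big(1-\prod_{j\in\mathcal J_i}y_{m,j}\Big)\Big]\le U_A(\mathbf Y).$$
We denote the optima by $U_A^*$ and $U^*$, and call $U_A^*/U^*$ the *assembly gain*.

### B. Problem Mapping

A *Label Cover* instance consists of a simple biregular bipartite graph $(V_1,V_2,E)$, an alphabet $\Sigma$ of size $R$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\psi$ satisfies $e=(a,b)$ if $\pi_e(\psi(a))=\psi(b)$. In a YES instance some labeling satisfies all edges. In a NO instance no labeling satisfies more than a $\delta$ fraction. We use two known results, each valid for every fixed $\delta\in(0,1)$.

- **(LC1)** Distinguishing YES from NO is NP-hard with $R\le(2/\delta)^c$, where $c$ is an absolute constant [16], [17].
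- **(LC2)** It is also NP-hard, with $R$ depending only on $\delta$, on *smooth* instances. In these, for every $a\in V_1$ and all $\alpha\ne\alpha'$, at most a $\delta$ fraction of the edges $e$ at $a$ have $\pi_e(\alpha)=\pi_e(\alpha')$ [18].

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For all fixed $r$ and $\Delta$ with $c_0\min\{r,\log\Delta\}>1$, approximating $\mathcal P$ within a factor $c_0\min\{r,\log\Delta\}$ is NP-hard on instances with parameters at most $r$ and $\Delta$. This holds with equal capacities and with models consisting of one backbone block and one adapter block.*

*Proof.* Fix an integer $L\ge2$. Take an instance from (LC1) with $\delta=8^{-L}$, and identify $\Sigma$ with $\mathbb Z_R$.

*Construction.* There is a backbone of size $L-1$ for each $f=(g,\sigma)\in[L]\times\mathbb Z_R$. For each $t\in[L^2]$, model $(f,t)$ consists of backbone $f$ and its own adapter of size 1. Every server has capacity $2L$, so it holds at most 4 backbones and at most $2L$ adapters.

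The servers are *left* servers $(a,g,x)\in V_1\times[L]\times\mathbb Z_R$ and *right* servers $(b,t,x)\in V_2\times[L^2]\times\mathbb Z_R$. With respect to $f=(g,\sigma)$, a server with last coordinate $x$ has *label* $x+\sigma$.

For each model $(f,t)$, edge $e=(a,b)$, level $l\in[L]$ and set $H\subseteq\Sigma$, create a request for that model with eligible servers
$$\{(a,g,x):\pi_e(x+\sigma)\in H\}\ \cup\ \{(b,t,x):x+\sigma\in H\}.$$
Let $\Pr_l$ be the distribution that puts each label in $H$ independently with probability $2^{-l}$. Give the request a probability proportional to $2^l\Pr_l(H)$. The hit ratio is then a fixed multiple of
$$V=\mathbb E_{f,t,e}\sum_{l=1}^L2^l\,{\Pr}_l[\text{the request is a hit}],$$
where $f,t,e$ are uniform. For fixed $L$ the construction has polynomial size.

*YES case.* Let $\psi$ satisfy all edges. Server $(a,g,x)$ stores backbone $(g,\psi(a)-x)$. Server $(b,t,x)$ stores the adapters of the $L$ models $((g,\psi(b)-x),t)$, $g\in[L]$. A request is a hit whenever $\psi(b)\in H$, so $V\ge L$.

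*NO case.* Fix any placement. For given $(f,t,e)$, let $X$ and $X'$ be the label sets of the servers $(a,g,\cdot)$ that hold backbone $f$ and adapter $(f,t)$, respectively. Let $Y$ and $Y'$ be the label sets of the servers $(b,t,\cdot)$ that hold the adapter and the backbone, respectively.

The $R$ servers $(a,g,\cdot)$ are relevant to $R$ backbones and $RL^2$ adapters. The $R$ servers $(b,t,\cdot)$ are relevant to $RL$ backbones and $RL$ adapters. The capacities therefore give
$$\mathbb E|X|\le4,\qquad \mathbb E|X'|\le 2/L,\qquad \mathbb E|Y|\le2,\qquad \mathbb E|Y'|\le4/L.$$

A hit requires that $H$ meet $\pi_e(X')\cup Y'$, or that it meet both $\pi_e(X)$ and $Y$. By the union bound, the first event contributes at most $L\,\mathbb E(|X'|+|Y'|)\le6$ to $V$. For the second event, put $w=|X|+|Y|$ and consider three cases.

1. If $\pi_e(X)\cap Y=\emptyset$, then $H$ meets the two sets independently. The sum over levels is at most
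$$\sum_l2^l\min\{1,w2^{-l}\}^2\le\sum_{2^l\le w}2^l+\sum_{2^l>w}w^22^{-l}\le4w.$$
2. If $w\ge2^L$, the sum is at most $2^{L+1}\le2w$.
3. Otherwise $\pi_e(X)$ meets $Y$, and $|X|,|Y|<2^L$. For fixed $(f,t)$, the set $X$ depends only on $a$, and $Y$ only on $b$. Labeling each vertex uniformly from its set satisfies such an edge with probability at least $4^{-L}$. Hence at most a fraction $4^L\delta=2^{-L}$ of the edges fall in this case, and they contribute at most $2^{-L}2^{L+1}=2$.

Since $\mathbb Ew\le6$, we obtain $V\le6+24+2=32$. Thus every factor below $L/32$ is NP-hard.

The instance has size ratio $L$, and each request has at most $2R\le2^{c_1L}$ eligible servers, where $c_1$ is an absolute constant. Taking $L=\lfloor\min\{r,(\log_2\Delta)/c_1\}\rfloor$ proves the theorem. ∎

## V. Special Case with One Round of Fine-tuning

We now match Theorem 1. Rounding a fractional placement faces two difficulties. A base and a specific part must appear together, although they may lie on different servers, which calls for correlated decisions. Correlation, in turn, can overload a server with specific parts of one base. The key observation is that a server at risk of such overload can afford to store that base itself.

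### A. Linear Relaxation and the Trimming Rule

Let $Z\ge U_A^*$ be the optimum of the linear program
$$\max\sum_{k,i}p_{k,i}z_{k,i}\quad\text{s.t.}\quad z_{k,i}\le\sum_{m\in N_{k,i}}y_{m,j}\ \ (j\in\mathcal J_i),\qquad\sum_jD'_jy_{m,j}\le Q_m, \tag{2}$$
with all variables in $[0,1]$. From an optimal solution define
$$u_{m,f}=\frac1{B_f}\sum_{j\in\mathcal B_f}D'_jy_{m,j},\qquad v_{m,i}=\frac1{s_i}\sum_{j\in\mathcal S_i}D'_jy_{m,j},\qquad \mu_{m,f}=\frac1{Q_m}\sum_{i:f(i)=f}s_iv_{m,i}.$$
The constraints of (2) give
$$\sum_fB_fu_{m,f}+\sum_is_iv_{m,i}\le Q_m,\qquad\sum_{m\in N_{k,i}}v_{m,i}\ge z_{k,i}. \tag{3}$$
In particular, $\sum_f\mu_{m,f}\le1$. If $s_i\le D_i/2$, then model $i$ contains at least half of its base, and hence
$$\sum_{m\in N_{k,i}}u_{m,f(i)}\ge z_{k,i}/2. \tag{4}$$

To *trim* a collection of items to capacity $C$, keep an item if and only if the items at least as large as it, itself included, have total size at most $C$. This rule and its analysis come from [10].

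**Proposition 1.** *Suppose that every item has size at most $C$. Then the kept items have total size at most $C$. If the other items are independent of a given item and have expected total size at most $C/8$, that item is discarded with conditional probability at most $1/4$.*

*Proof.* For the first claim, apply the rule to the smallest kept item. If an item of size $x$ is discarded, then the other items of size at least $x$ have total size above $C-x\ge 0$. That total is then also at least $x$, so it is at least $C/2$. Markov's inequality gives the second claim. ∎

### B. Rounding Algorithm and the Approximation Guarantee

Put $\Lambda=1+\ln(4\Delta)$. Let $\phi(w,\theta)=\min\{1,w/\theta\}$ if $w\ge\theta/(4\Delta)$, and $\phi(w,\theta)=0$ otherwise. Then
$$\int_0^1\phi(w,\theta)\,d\theta\le w+\int_w^{4\Delta w}\frac w\theta\,d\theta=\Lambda w. \tag{5}$$

**Algorithm 1 (Assembly Placement).** Solve (2), construct the following three placements with independent random choices, and return the one with the largest $U_A$.

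- **$\mathbf Y_1$: independent models.** Each server $m$ proposes each whole model $i$ with probability $s_iv_{m,i}/(8D_i)$. It trims the proposals to capacity $Q_m$, treating model $i$ as an item of size $D_i$.
- **$\mathbf Y_2$: one base per server.** Each server $m$ stores at most one base, choosing $f$ with probability $\mu_{m,f}$. For each model $i$ of that base, it proposes $\mathcal S_i$ with probability $\min\{1,v_{m,i}/\mu_{m,f}\}/16$. It trims these proposals to $Q_m/2$.
- **$\mathbf Y_3$: correlated placement.** Activate each base $f$ with probability $1/(8\Lambda)$, and draw one uniform threshold $\theta_f\in(0,1]$ for it. Each server $m$ then performs three steps.
  1. For each active $f$, propose $\mathcal B_f$ with probability $\phi(u_{m,f},\theta_f)$, and propose each $\mathcal S_i$ with $f(i)=f$ with probability $\phi(v_{m,i},\theta_f)$.
  2. For each $f$ separately, trim its proposed specific parts to $Q_m/2$. The survivors, together with $\mathcal B_f$ if it was proposed, form the *bundle* of $f$.
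  3. Trim the bundles to $Q_m$ and store the survivors.

By (1), every base and every specific part has size at most $Q_m/2$. All three placements are therefore feasible by Proposition 1.

**Proposition 2.** *Fix a request $(k,i)$ with $z=z_{k,i}>0$, and let $f=f(i)$. Call $m\in N_{k,i}$ rich if $\mu_{m,f}\ge z/32$, and poor otherwise.*

*(a) With probability at least $s_iz/(12D_i)$, some eligible server holds all of model $i$ in $\mathbf Y_1$.*

*(b) If $\sum_{m\ \mathrm{rich}}v_{m,i}\ge z/2$, the request is a hit in $\mathbf Y_2$ with probability at least $z/700$.*

*(c) If $\sum_{m\ \mathrm{poor}}v_{m,i}\ge z/2$ and $s_i\le D_i/2$, it is a hit in $\mathbf Y_3$ with probability at least $z/(1070\Lambda)$.*

*Proof.* We repeatedly use the following fact: if the probabilities of independent events sum to at least $x$, then at least one occurs with probability at least $1-\exp(-x)$.

(a) By (3), the expected proposed size on server $m$ is at most $Q_m/8$. So the server stores model $i$ with probability at least $3s_iv_{m,i}/(32D_i)$. The servers act independently, and the probability in question is at least
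$$1-\exp\Big(-\frac{3s_iz}{32D_i}\Big)\ge\frac{s_iz}{12D_i}.$$

(b) Given that $m$ chooses $f$, the expected size of its proposed specific parts is at most $Q_m/16$. So it stores model $i$ with probability at least $\frac3{64}\min\{\mu_{m,f},v_{m,i}\}$. Moreover,
$$\sum_{m\ \mathrm{rich}}\min\{\mu_{m,f},v_{m,i}\}\ge\sum_{m\ \mathrm{rich}}\min\{z/32,v_{m,i}\}\ge z/32.$$
The hit probability is at least $1-\exp(-3z/2048)\ge z/700$.

(c) With probability $z/(16\Lambda)$, base $f$ is active and $\theta=\theta_f\in[z/2,z]$. Condition on activation and on such a $\theta$.

Consider at most $\Delta$ nonnegative numbers $w_m$ with sum at least $z/2$. Those below $\theta/(4\Delta)$ sum to at most $z/4$, so the others sum to at least $\theta/4$. Hence $\sum_m\phi(w_m,\theta)\ge1/4$.

Apply this to the $u_{m,f}$ on $N_{k,i}$, using (4), and to the $v_{m,i}$ on the poor servers. Since $1-\exp(-1/4)>1/5$, with probability at least $1/25$ some eligible server proposes $\mathcal B_f$ and some poor server proposes $\mathcal S_i$. Let $m$ and $m'$ be the first such servers. They may coincide.

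The other specific parts of base $f$ are proposed on $m'$ independently of these events. Their expected total size is at most
$$\mu_{m',f}Q_{m'}/\theta\le Q_{m'}/16,$$
because $m'$ is poor. So $\mathcal S_i$ survives step 2 with probability at least $3/4$.

The bundles of the other bases are independent of everything exposed so far. By (3) and (5), their expected total size on any server is at most one eighth of its capacity. By a union bound, the bundles of $f$ on $m$ and $m'$ both survive step 3 with probability at least $1/2$. The hit probability is therefore at least
$$\frac z{16\Lambda}\cdot\frac1{25}\cdot\frac34\cdot\frac12\ge\frac z{1070\Lambda}.\qquad∎$$

**Theorem 2.** *For every one-round library and every network satisfying (1), Algorithm 1 runs in polynomial time and always returns a feasible placement $\mathbf Y$. It satisfies*
$$\mathbb E\,U_A(\mathbf Y)\ge\frac{U_A^*}{\min\{12r,\ 1400(1+\ln4\Delta)\}}.$$

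*Proof.* Proposition 2(a) gives $Z\le12r\,\mathbb E\,U_A(\mathbf Y_1)$. A request with $s_i>D_i/2$ is a hit in $\mathbf Y_1$ with probability at least $z_{k,i}/24$. By (3), every other request with $z_{k,i}>0$ satisfies the hypothesis of (b) or (c). Hence
$$Z\le24\,\mathbb E\,U_A(\mathbf Y_1)+700\,\mathbb E\,U_A(\mathbf Y_2)+1070\Lambda\,\mathbb E\,U_A(\mathbf Y_3)\le1400\Lambda\,\mathbb E\,U_A(\mathbf Y),$$
where we used $\Lambda\ge1+\ln4$. The algorithm consists of one linear program of polynomial size, followed by sampling and sorting. ∎

By Theorem 1, this guarantee is optimal up to an absolute constant unless NP ⊆ BPP.

## VI. The General Case: Beyond One Round

The placement $\mathbf Y_1$ does not use bases. Its analysis needs only that the specific parts are disjoint, so Proposition 2(a) yields the following.

**Proposition 3.** *For a library with arbitrary sharing, $\mathbb E\,U(\mathbf Y_1)\ge Z/(12r)\ge U_A^*/(12r)$.*

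In contrast, no guarantee in terms of $\Delta$ alone survives a second round of fine-tuning. Consider models with a bottom, a middle and a top block. The first round freezes the bottom block of a pre-trained model, and the second freezes the bottom and middle blocks of a first-round model.

On such a library, whole-model caching for one server is a tree knapsack problem, which has an approximation scheme [19]. Hence $U^*$ has a $(1-1/\mathrm e-\epsilon)$-approximation [5]. Assembly is much harder.

**Theorem 3.** *For libraries obtained by two rounds of bottom-layer freezing, approximating $\mathcal P$ within any constant factor is NP-hard. This holds for $\Delta=2$, equal model sizes and equal capacities satisfying (1).*

*Proof.* Fix an integer $L\ge2$, and choose $\delta$ with $2L^L(10\delta^{1/4})^{1/2}\le1$. Take an instance from (LC2), and let $d$ be the degree of the vertices in $V_2$. Put $F=12dRL^L$ and $n=6LRF$.

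*Construction.* For $f\in[F]$, $a\in V_1$, $\alpha\in\Sigma$ and $t\in[n]$, model $(f,a,\alpha,t)$ has three blocks:

- bottom block $f$, of size $F$;
- middle block $(f,a,\alpha)$, of size $F/d$;
- its own top block, of size 1.

Every server has capacity $6F$, so (1) holds. A server holds at most 6 bottom blocks, at most $6d$ middle blocks and at most $6F$ top blocks.

There is a *left* server $(a,t)$ for each $a\in V_1$ and $t\in[n]$. For each level $l\in[L]$, partition $[F]$ into groups of size $L^l$. There is a *right* server $(b,l,G,h)$ for each $b\in V_2$, level $l$, level-$l$ group $G$ and function $h:\Sigma\to G$.

For each model $(f,a,\alpha,t)$, edge $e=(a,b)$ and right server $(b,l,G,h)$ with $h(\pi_e(\alpha))=f$, create a request for that model. Its eligible servers are this right server and $(a,t)$. Choose the probabilities so that the hit ratio is a fixed multiple of
$$V=\mathbb E_{f,t,e}\sum_{l=1}^LL^l\,\mathbb E_h\big|\{\alpha:h(\pi_e(\alpha))=f\text{ and the request is a hit}\}\big|.$$
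Here $h$ is a uniform function into the level-$l$ group containing $f$. For fixed $(f,t,e)$, the sum over $l$ would equal $LR$ if all requests were hits. For fixed $L$ the construction has polynomial size.

*YES case.* Let $\psi$ satisfy all edges. Server $(a,t)$ stores the top blocks of the $F$ models $(f,a,\psi(a),t)$. Server $(b,l,G,h)$ stores bottom block $f=h(\psi(b))$ and the $d$ middle blocks $(f,a,\psi(a))$ with $a$ adjacent to $b$. Every request with $\alpha=\psi(a)$ is a hit, so $V\ge L$.

*NO case.* Fix any placement. Every hit belongs to at least one of three types.

In the first type, the top block is on the right server. With all other indices fixed, this happens for at most $6F$ values of $t$. These hits contribute at most $LR\cdot6F/n=1$.

In the second type, the bottom or middle block is on the left server. A left server holds such blocks for at most $12d$ values of $f$. These hits contribute at most $LR\cdot12d/F\le1$.

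In the third type, the top block is on the left server and the other two blocks are on the right server. For fixed $(f,t)$, let $Y_a$ be the set of labels $\alpha$ such that $(a,t)$ stores the top block of $(f,a,\alpha,t)$. For $b\in V_2$, define
$$w(\beta)=\frac1d\sum_{e=(a,b)}\big|\{\alpha\in Y_a:\pi_e(\alpha)=\beta\}\big|,\qquad\lambda=\sum_\beta w(\beta),\qquad w_{\max}=\max_\beta w(\beta).$$
Biregularity and the capacity of the left servers give $\mathbb E_{f,t,b}\,\lambda=\mathbb E_{f,t,a}|Y_a|\le6$.

We first bound $w_{\max}$. Label each $b$ by a maximizer $\beta_b$, and let $\nu_e=|\{\alpha\in Y_a:\pi_e(\alpha)=\beta_b\}|$. Then $\mathbb E_bw_{\max}=\mathbb E_e\nu_e$.

- If $|Y_a|\le\delta^{-1/2}$, a uniform label from $Y_a$ satisfies $e$ with probability at least $\nu_e\delta^{1/2}$. Since the instance is a NO instance, these edges contribute at most $\delta^{1/2}$ to $\mathbb E_e\nu_e$.
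- If $|Y_a|>\delta^{-1/2}$, note that $\nu_e^2$ is at most the number of ordered pairs in $Y_a$ with equal projections. By smoothness, its mean over the edges at $a$ is at most $|Y_a|+\delta|Y_a|^2\le2\delta^{1/2}|Y_a|^2$. So the mean of $\nu_e$ is at most $\sqrt2\,\delta^{1/4}|Y_a|$.

Consequently,
$$\mathbb E_{f,t,b}\,w_{\max}\le\delta^{1/2}+6\sqrt2\,\delta^{1/4}\le10\delta^{1/4}. \tag{6}$$

Let $\chi$ indicate that server $(b,l,G,h)$ stores bottom block $f$, and put $\xi=\sum_{\beta:h(\beta)=f}w(\beta)$. That server has at most $6d$ middle blocks, so the third type contributes at most
$$\mathbb E_{f,t,b}\sum_lL^l\,\mathbb E_h\big[\chi\min\{6,\xi\}\big]. \tag{7}$$
Over the choice of $h$, the variable $\xi$ has mean $\lambda L^{-l}$ and variance at most $w_{\max}\lambda L^{-l}$. We split the levels into three ranges.

1. Levels with $L^l\le\lambda$ contribute at most $\sum6L^l\le12\lambda$.
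2. At most one level has $\lambda<L^l\le L\lambda$, and it contributes at most $\lambda$.
3. If $L^l>L\lambda$, then $\xi$ has mean below $1/L$ and variance at most $w_{\max}$. Thus $\mathbb E_h[\chi\xi]\le\mathbb E_h[\chi]/L+\sqrt{w_{\max}}$.

Each right server stores at most 6 of the $L^l$ bottom blocks in its group, so $L^l\,\mathbb E_{f,h}\,\chi\le6$. By (6) and Jensen's inequality, (7) is at most
$$13\cdot6+L\cdot\frac6L+2L^L(10\delta^{1/4})^{1/2}\le85.$$
Hence $V\le87$. Since $L$ is arbitrary, the theorem follows. ∎

## VII. Comparison with Whole-model Caching

### A. Gain in Arbitrary Networks

**Theorem 4.** *Under (1), the assembly gain is at most $12r$ for every library and network. For every integer $r\ge2$, there are one-round instances with $\Delta=2$ whose gain is at least $r-\epsilon$, for any $\epsilon>0$.*

*Proof.* The upper bound follows from Proposition 3.

For the lower bound, take $2r$ backbones of size $r-1$ and servers of capacity $2r$. For $t\in[n]$, model $(f,t)$ consists of backbone $f$ and its own adapter of size 1. Divide the backbones into $r$ pairs, and give each pair $n$ *backbone servers*. Add $n$ *adapter servers* indexed by $t$.

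For each backbone server $a$, each $f$ in its pair and each $t$, create a request for $(f,t)$ with eligible servers $a$ and $t$. These $2rn^2$ requests are equally likely. Storing each pair on its backbone servers, and the $2r$ adapters $(\cdot,t)$ on server $t$, gives $U_A^*=1$.

Under whole-model caching, server $t$ holds at most two of the disjoint models $(\cdot,t)$, and each serves $n$ requests. A backbone server holds at most $2r$ models, and each serves at most one request. Therefore
$$U^*\le\frac{2n^2+rn\cdot2r}{2rn^2}=\frac1r+\frac rn,$$
and we let $n$ grow. ∎

### B. Gain under Disk Coverage

In a *disk network*, the servers are distinct points in the plane, and every eligible set is the set of servers in some closed disk.

**Theorem 5.** *For one-round libraries on disk networks with equal capacities satisfying (1), the assembly gain is at most $\min\{12r,153\Delta\}$. For all integers $r,\Delta\ge2$ and every $\epsilon>0$, some such instance with parameters at most $r$ and $\Delta$ has gain at least $\min\{r,\Delta-1\}-\epsilon$, even with a common coverage radius.*

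*Proof.* For the upper bound we may assume $\Delta\ge2$, since otherwise $U=U_A$. Join two servers by an edge if they belong to a common eligible set, and fix a witnessing disk for each edge.

Given any set $\mathcal M'$ of servers, sample each member independently with probability $1/\Delta$. For an edge inside $\mathcal M'$, its ends are the only sampled points of its disk with probability at least
$$\Delta^{-2}(1-1/\Delta)^{\Delta-2}\ge1/(3\Delta^2).$$
Such edges belong to the Delaunay graph of the sample, which is planar. Their expected number is thus at most $3|\mathcal M'|/\Delta$, and so $\mathcal M'$ spans at most $9\Delta|\mathcal M'|$ edges. Repeatedly removing a vertex of minimum degree orders the servers so that each has at most $18\Delta$ later neighbors.

Take an optimal assembly placement, and assign each hit to the first server of its eligible set. The models assigned to server $m$ have all their blocks on $m$ and its later neighbors. Their union therefore has size $W\le19\Delta Q$, where $Q$ is the common capacity.

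We split these models into few feasible sets. Recall that next-fit packs items of total size $x$ into at most $1+2x/C$ bins of capacity $C$. For each base $f$ that occurs, let $\sigma_f$ be the total size of the specific parts of its assigned models. The union of those models has size $W_f\ge\max\{B_f,\sigma_f\}$, and $\sum_fW_f=W$.

Pack the specific parts of base $f$ into bins of capacity $Q/2$, and add the base to each bin. The resulting packages have size at most $Q$ each, and total size at most
$$\sigma_f+(1+4\sigma_f/Q)B_f\le B_f+3\sigma_f\le4W_f.$$
Packing all packages into bins of capacity $Q$ gives at most $1+8W/Q\le153\Delta$ feasible sets. Each server stores the set that serves the largest share of its assigned request probability. This gives $U^*\ge U_A^*/(153\Delta)$. The bound $12r$ comes from Theorem 4.

For the lower bound, let $q=\min\{r,\Delta-1\}$. Put $q$ central servers within distance $1/3$ of the origin, and $n$ outer servers at distinct points $x_1,\dots,x_n$ of the unit circle. User $t$ is at $x_t/3$, and the servers within distance $2/3$ are eligible. These are exactly the central servers and outer server $t$.

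Take $2q$ backbones of size $r-1$, adapters of size 1 and capacity $2r$. User $t$ requests $2q$ models of its own, one per backbone, and all requests are equally likely. Storing the backbones centrally and each user's adapters on its outer server gives $U_A^*=1$.

Under whole-model caching, an outer server serves at most two requests and a central server at most $2r$. Hence $U^*\le1/q+r/n$, and we let $n$ grow. ∎

## VIII. Conclusions

We studied parameter-sharing caching in which users assemble models from several eligible servers, each able to hold any two models. The worst-case gain over whole-model caching is $\Theta(r)$. It is $\Theta(\min\{r,\Delta\})$ for one-round libraries on equal-capacity disk networks. For one-round libraries, the best polynomial-time approximation factor is $\Theta(\min\{r,\log2\Delta\})$ unless NP ⊆ BPP. After two rounds of freezing, every constant factor is NP-hard with two eligible servers per request.

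These are worst-case results. We have not optimized the constants or run simulations. It remains open whether a fixed number of freezing rounds admits a factor polylogarithmic in the instance size.
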